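# An Elementary Proof of Ragozin's Error Bounds for Derivatives of Smoothing Splines

Claude

*Autonomous unpublished manuscript*

A short proof is given of Ragozin's bound for the expected squared $L_2$ error in the $j$th derivative of the smoothing spline of order $2m$, when the sampled function has $k$ derivatives in $L_2[a,b]$, $0\le j<k\le m$, and the errors in the data are uncorrelated with mean zero and common variance. The proof uses only the minimizing property of the spline and one-variable calculus. It applies to every quasi-uniform partition with at least $m$ points. The bound is obtained in its original form for all smoothing parameters $0<\lambda\le(b-a)^{2m}$, the upper restriction being the one used in the original proof, and in a modified form for all $\lambda\ge0$.

## 1. Introduction

Let $S_{n,\lambda,m}(\mathbf y)$ be the smoothing spline of order $2m$ fitted to $n$ equally spaced values of a function $f$ in $W_2^k[a,b]$, observed with uncorrelated errors of mean zero and variance $\sigma^2$. Write $|u|_j$ for the $L_2$ norm of $u^{(j)}$. The main theorem of Ragozin [8, Theorem 5.8] states that, for $0\le j<k\le m$,

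$$E\,|f-S_{n,\lambda,m}(\mathbf y)|_j^2\le P\Big(\lambda+\Big(\frac{b-a}{n}\Big)^{2m}\Big)^{(k-j)/m}|f|_k^2+\frac{Q\,\sigma^2(b-a)^2}{n\,\lambda^{(2j+1)/2m}},\tag{1.1}$$

provided $1/(n\lambda^{1/2m})\le c$, where $P$ and $Q$ depend only on $m$, $k$, and $c$. The proof there also assumes $\lambda\le(b-a)^{2m}$, through [8, Theorem 5.3]. Some such restriction is necessary; see the remark ending Section 5.

That proof draws on the real interpolation method for Sobolev spaces, estimates for the Tikhonov regularizer, inequalities for intermediate derivatives, de Boor's bound [2] for interpolants, and the trace estimates of Craven and Wahba [4]. Several other approaches have appeared since. For $k=m$, Utreras [12] treated quasi-uniform points in several variables by estimating eigenvalues. Also for $k=m$, Eggermont and LaRiccia [5; 6, Chap. 13] avoid eigenvalues, and theirs is the simplest earlier argument we know. It combines a scaled Sobolev embedding, the associated reproducing kernel, and a comparison of sums with integrals which is effective when $n\lambda^{1/2m}$ is large. For kernel ridge regression, Tuo and Zou [11] reduce the variance of a derivative at a point to a noiseless problem, which they estimate by interpolation and sampling inequalities. Sanz-Alonso [9] treats periodic kernel regression with $j=0$, including rough $f$, by Fourier truncation and resolvent estimates.

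Here we prove (1.1) for the whole range $0\le j<k\le m$ without these tools. The only facts taken from the literature are that the spline exists, is unique, and is linear in the data. The condition involving $c$ is not needed. The partition need only be quasi-uniform, as was anticipated in the final remark of [8].

The proof has three steps, all carried out at one length scale $t$, which is essentially $\lambda^{1/2m}$. The devices in them have precedents.

First, we bound the derivatives of a function, pointwise and in $L_2$, by its sample and its $m$th derivative. Local polynomial interpolation is the usual route to such inequalities; see [8, Theorem 3.2] and [1, 13]. We apply it after thinning the nodes to spacing about $t$ by the pigeonhole principle. This one step replaces the embedding theorem, the inequalities for intermediate derivatives, and the comparison of sums with integrals.

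Second, we compare the spline with a function obtained by joining Taylor polynomials of $f$, in the manner of Whitney [14]. Passing to a smoother function is already done in [8, Theorem 4.17], and making that function interpolate $f$ is the idea of [3, 7]. Our comparison function interpolates $f$ when $\lambda$ is small and is a polynomial when $\lambda$ is large, so one construction serves for every $\lambda$.

Third, we use the familiar fact that the variance of a linear functional of the errors is $\sigma^2$ times its squared norm. The pointwise inequality of the first step bounds that norm. The closest precedents for this step are [5, Lemma 1] and [11, Lemma 1].

Section 2 fixes the notation and records two elementary facts. The three steps occupy Sections 3, 4, and 5, and the main result is Theorem 5.5.

## 2. Notation, Definitions, and Two Elementary Facts

For a compact interval $J$ of length $|J|$ and $k\ge1$, let $W_2^k(J)$ consist of the real functions $u$ in $C^{k-1}(J)$ with $u^{(k-1)}$ absolutely continuous and $u^{(k)}$ in $L_2(J)$. Put

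$$|u|_{j,J}^2=\int_J (u^{(j)})^2,\qquad |u|_j=|u|_{j,[a,b]}.$$

Fix integers $n\ge m\ge1$ and a partition $\Delta=\{a\le x_1<\dots<x_n\le b\}$, whose points we call nodes. Set $h=(b-a)/n$, $x_0=a$, and $x_{n+1}=b$. We assume throughout that, for some $\rho\ge1$,

$$x_{i+1}-x_i\le\rho h\quad(0\le i\le n),\qquad x_{i+1}-x_i\ge h/\rho\quad(1\le i<n).\tag{2.1}$$

*The letter $C$ denotes constants depending only on $m$ and $\rho$.*

In [8], quasi-uniformity means $\bar\Delta/\underline\Delta\le r$, where $\bar\Delta$ is the largest of all the gaps and $\underline\Delta$ is the smallest gap between nodes. Since $(n-1)\underline\Delta\le b-a\le(n+1)\bar\Delta$, we have $\underline\Delta\le2h$ and $h\le2\bar\Delta$ for $n\ge2$. Thus that condition implies (2.1) with $\rho=2r$. Uniform partitions satisfy (2.1) with $\rho=2$.

For $\mathbf y$ in $R^n$ let

$$\|\mathbf y\|_\Delta^2=h\sum_{i=1}^n y_i^2 .$$

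Inside this norm a function $u$ stands for its sample $\mathbf u_\Delta=[u(x_i)]$. For $\lambda>0$, the *smoothing spline* $S\mathbf y=S_{n,\lambda,m}(\mathbf y)$ is the function $u$ in $W_2^m[a,b]$ that minimizes

$$\|\mathbf y-u\|_\Delta^2+\lambda|u|_m^2.\tag{2.2}$$

For $\lambda=0$ it is the natural spline interpolant, which minimizes $|u|_m$ subject to $\mathbf u_\Delta=\mathbf y$. It is classical that for $n\ge m$ these minimizers exist, are unique, and depend linearly on $\mathbf y$; see [10].

All the estimates will be expressed in terms of the length

$$t=\min\{\,b-a,\ \max\{h,\lambda^{1/2m}\}\,\}.\tag{2.3}$$

(A similar scale is used in [8, 9].) Thus $h\le t\le b-a$. Moreover, $\lambda<t^{2m}$ implies $t=h$, while $\lambda>t^{2m}$ implies $t=b-a$.

The first fact concerns subsets of the nodes. For an integer $1\le q\le n$, a *$q$-thinning* of $\Delta$ is the set $z_1<\dots<z_N$ of nodes whose indices lie in one residue class modulo $q$. It has $N\ge\lfloor n/q\rfloor$ points. Put $z_0=a$ and $z_{N+1}=b$. Each inner gap of the thinning consists of exactly $q$ inner gaps of $\Delta$, and each of its two outer gaps consists of at most $q$ gaps of $\Delta$. Hence

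$$z_{\nu+1}-z_\nu\le\rho qh\quad(0\le\nu\le N),\qquad z_{\nu+1}-z_\nu\ge qh/\rho\quad(1\le\nu<N).\tag{2.4}$$

The second fact is the usual remainder estimate for Lagrange and Taylor polynomials.

**Lemma 2.5.** *If $v$ is in $W_2^k(J)$ and each of $v,v',\dots,v^{(k-1)}$ has a zero in $J$, then*

$$\max_J|v^{(j)}|\le|J|^{k-j-1/2}\,|v|_{k,J},\qquad 0\le j<k.$$

*Proof.* Integration from a zero gives $\max_J|v^{(i)}|\le\int_J|v^{(i+1)}|$ for $i<k$. So $\max_J|v^{(j)}|\le|J|^{k-j-1}\int_J|v^{(k)}|$, and the Cauchy–Schwarz inequality finishes the proof. ∎

## 3. Bounds for Derivatives in Terms of the Discrete Norm

The following inequality is used twice. Its first term handles exact data, and its second term handles the noise.

**Theorem 3.1.** *Under assumption* (2.1), *for $u$ in $W_2^m[a,b]$ and $0\le j<m$,*

$$t^{2j}|u|_j^2+t^{2j+1}\max_{[a,b]}|u^{(j)}|^2\le C\big(\|u\|_\Delta^2+t^{2m}|u|_m^2\big).\tag{3.2}$$

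*Proof.* Let $q=\max\{1,\lfloor t/(mh)\rfloor\}$. Since $h\le t\le nh$ and $m\le n$, we have $mq\le n$ and $t/(2m)\le qh\le t$. The $q$ possible $q$-thinnings partition the nodes, so one of them satisfies

$$t\sum_{\nu=1}^N u(z_\nu)^2\le\frac tq\sum_{i=1}^n u(x_i)^2\le2m\,\|u\|_\Delta^2.\tag{3.3}$$

It has $N\ge m$ points. By (2.4), its gaps are at most $\rho t$ and its points are at least $t/(2m\rho)$ apart.

For $1\le\nu\le N-m+1$ let $Z_\nu=\{z_\nu,\dots,z_{\nu+m-1}\}$ and $J_\nu=[z_{\nu-1},z_{\nu+m}]$, so that $|J_\nu|\le Ct$. The polynomial of degree less than $m$ that interpolates $u$ on $Z_\nu$ is

$$p(x)=\sum_{z\in Z_\nu}u(z)\prod_{z'\in Z_\nu\setminus\{z\}}\frac{x-z'}{z-z'}.$$

On $J_\nu$ each linear factor is bounded by $C$, and its derivative is bounded by $C/t$. Therefore $|p^{(j)}|\le Ct^{-j}\sum_{z\in Z_\nu}|u(z)|$ on $J_\nu$.

The function $u-p$ has $m$ distinct zeros in $J_\nu$. By Rolle's theorem, Lemma 2.5 applies to it with $k=m$, and gives $|(u-p)^{(j)}|\le Ct^{m-j-1/2}|u|_{m,J_\nu}$ on $J_\nu$. Together the two bounds yield

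$$t^{2j+1}\max_{J_\nu}|u^{(j)}|^2\le C\Big(t\sum_{z\in Z_\nu}u(z)^2+t^{2m}|u|_{m,J_\nu}^2\Big).$$

Each point of the thinning belongs to at most $m$ of the sets $Z_\nu$, and each gap is used in at most $m+1$ of the intervals $J_\nu$. Summing over $\nu$ and using (3.3), we obtain

$$t^{2j+1}\sum_\nu\max_{J_\nu}|u^{(j)}|^2\le C\big(\|u\|_\Delta^2+t^{2m}|u|_m^2\big).$$

This bounds both terms on the left of (3.2), because the $J_\nu$ cover $[a,b]$ and have length at most $Ct$. ∎

## 4. Error Bounds for Exact Data

We begin with the function to which the spline will be compared.

**Lemma 4.1.** *Assume* (2.1), *and let $f$ be in $W_2^k[a,b]$ with $1\le k\le m$. There is a function $g$ in $C^\infty[a,b]$ such that, for $0\le j<k$,*

$$t^{2j}|f-g|_j^2+\|f-g\|_\Delta^2+t^{2m}|g|_m^2\le Ct^{2k}|f|_k^2.\tag{4.2}$$

*In addition, $\|f-g\|_\Delta=0$ if $t=h$, and $|g|_m=0$ if $t=b-a$.*

*Proof.* Let $q=\lfloor t/h\rfloor$, so that $1\le q\le n$ and $t/2\le qh\le t$. Take any $q$-thinning, and let $T_\nu$ be the Taylor polynomial of $f$ of degree $k-1$ at $z_\nu$, $1\le\nu\le N$. Fix once and for all a function $\phi$ in $C^\infty[0,1]$ which equals $0$ near $0$ and $1$ near $1$.

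On each gap $J$ of positive length we define $g=T+w$ as follows. On an inner gap $[z_\nu,z_{\nu+1}]$ take

$$T=T_\nu,\qquad w(x)=\phi\Big(\frac{x-z_\nu}{z_{\nu+1}-z_\nu}\Big)\big(T_{\nu+1}(x)-T_\nu(x)\big).$$

On $[a,z_1]$ take $T=T_1$ and $w=0$, and on $[z_N,b]$ take $T=T_N$ and $w=0$.

Then $g=T_\nu$ near $z_\nu$ for $1\le\nu\le N$, so $g$ is smooth and $g(z_\nu)=f(z_\nu)$. If $t=h$, then $q=1$ and $g$ interpolates $f$ at every node. If $t=b-a$, then $q=n$, $N=1$, and $g=T_1$ has degree less than $m$. This proves the last two assertions.

To prove (4.2), fix a gap $J$. By (2.4), $|J|\le\rho t$. Consider the estimate

$$\max_J|v^{(i)}|\le Ct^{k-i-1/2}\,|f|_{k,J}.\tag{4.3}$$

By Lemma 2.5 it holds for $v=f-T$ and $i<k$. On an inner gap it holds equally for $v=f-T_{\nu+1}$, and hence for $v=T_{\nu+1}-T_\nu$. This polynomial has degree less than $k$, so it satisfies (4.3) for all $i\le m$. An inner gap has length at least $t/(2\rho)$, so the $i$th derivative of the factor involving $\phi$ is bounded by $Ct^{-i}$ for $i\le m$. By Leibniz' rule, $w$ satisfies (4.3) for all $i\le m$. The same is trivially true on the outer gaps.

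Since $f-g=(f-T)-w$ and $g^{(m)}=w^{(m)}$ on $J$, it follows that

$$\max_J|(f-g)^{(j)}|^2\le Ct^{2(k-j)-1}|f|_{k,J}^2,\qquad \max_J|g^{(m)}|^2\le Ct^{2(k-m)-1}|f|_{k,J}^2 .$$

Integrating over $J$ and summing over the gaps bounds the first and third terms of (4.2). The second term is bounded by the case $j=0$ of the last display, since $J$ contains at most $q+1\le2t/h$ nodes. ∎

**Theorem 4.4.** *Assume* (2.1). *Let $\lambda\ge0$ and $0\le j<k\le m$, let $f$ be in $W_2^k[a,b]$, and put $s=S\mathbf f_\Delta$. Then*

$$\|f-s\|_\Delta^2+t^{2m}|s|_m^2\le Ct^{2k}|f|_k^2\tag{4.5}$$

*and*

$$|f-s|_j^2\le Ct^{2(k-j)}|f|_k^2.\tag{4.6}$$

*Proof.* Take $g$ from Lemma 4.1. The minimizing property of $s$ gives

$$\|f-s\|_\Delta^2+\lambda|s|_m^2\le\|f-g\|_\Delta^2+\lambda|g|_m^2.\tag{4.7}$$

We claim that (4.7) remains true with $t^{2m}$ in place of $\lambda$. There are three cases in which these numbers differ.

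(i) If $\lambda>t^{2m}$, then $t=b-a$ and $|g|_m=0$. The replacement leaves the right side unchanged and does not increase the left side.

(ii) If $0<\lambda<t^{2m}$, then $t=h$ and $\|f-g\|_\Delta=0$. The claim follows on multiplying (4.7) by $t^{2m}/\lambda>1$.

(iii) If $\lambda=0$, then $s$ and $g$ both interpolate $f$, and $|s|_m\le|g|_m$ by the definition of $s$.

The claim and (4.2) give (4.5). Now apply Theorem 3.1 to $g-s$. By the triangle inequality, (4.2), and (4.5),

$$t^{2j}|g-s|_j^2\le C\big(\|g-s\|_\Delta^2+t^{2m}|g-s|_m^2\big)\le Ct^{2k}|f|_k^2 .$$

Together with the bound for $|f-g|_j$ in (4.2), this proves (4.6). ∎

*Remark.* Since $t^{2m}\le\lambda+h^{2m}$ and $h\le2\bar\Delta$, estimate (4.6) contains Ragozin's convergence theorem for exact data [8, Theorem 4.22], including the case of interpolation.

## 5. Error Bounds for Noisy Data

Suppose now that the errors $\boldsymbol\varepsilon=[\varepsilon_i]$ in the data satisfy

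$$E(\varepsilon_i)=0,\qquad E(\varepsilon_i\varepsilon_l)=\sigma^2\delta_{il}.\tag{5.1}$$

Their effect on the spline can be estimated one point at a time.

**Proposition 5.2.** *Assume* (2.1) *and* (5.1). *For $\lambda\ge0$, $0\le j<m$, and every $x$ in $[a,b]$,*

$$E\,\big|(S\boldsymbol\varepsilon)^{(j)}(x)\big|^2\le C\sigma^2h\,t^{-2j-1}.$$

*Proof.* We first check that every $\mathbf y$ in $R^n$ satisfies

$$\|\mathbf y-S\mathbf y\|_\Delta^2+t^{2m}|S\mathbf y|_m^2\le C\|\mathbf y\|_\Delta^2.\tag{5.3}$$

If $\lambda\ge t^{2m}$, compare $S\mathbf y$ with $u=0$ in (2.2). Otherwise $t=h$. In that case apply (4.5), with $k=1$, to the broken line $f$ through the points $(x_i,y_i)$, continued by constants outside $[x_1,x_n]$. This gives (5.3), because by (2.1)

$$h^2|f|_1^2=h^2\sum_{i=1}^{n-1}\frac{(y_{i+1}-y_i)^2}{x_{i+1}-x_i}\le4\rho\,\|\mathbf y\|_\Delta^2 .$$

Now fix $x$ and $j$. By linearity there are numbers $c_i$, independent of $\mathbf y$, with $(S\mathbf y)^{(j)}(x)=\sum_ic_iy_i$. From (5.3) we also have $\|S\mathbf y\|_\Delta\le C\|\mathbf y\|_\Delta$. The pointwise part of Theorem 3.1, applied to $S\mathbf y$, therefore gives

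$$\Big(\sum_{i=1}^nc_iy_i\Big)^2\le Ch\,t^{-2j-1}\sum_{i=1}^ny_i^2\qquad\text{for all }\mathbf y\text{ in }R^n.\tag{5.4}$$

The choice $y_i=c_i$ shows that $\sum c_i^2\le Ch\,t^{-2j-1}$. Finally, $E(\sum c_i\varepsilon_i)^2=\sigma^2\sum c_i^2$ by (5.1). ∎

The main theorem follows by adding this estimate to the one for exact data.

**Theorem 5.5.** *Let $0\le j<k\le m\le n$, and let the $n$-point partition $\Delta$ satisfy* (2.1). *Let $f$ be in $W_2^k[a,b]$ and $\mathbf y=\mathbf f_\Delta+\boldsymbol\varepsilon$, where $\boldsymbol\varepsilon$ satisfies* (5.1). *There are constants $P$ and $Q$, depending only on $m$ and $\rho$, such that for every $\lambda\ge0$, with $t$ as in* (2.3),

$$E\,|f-S_{n,\lambda,m}(\mathbf y)|_j^2\le P\,t^{2(k-j)}|f|_k^2+\frac{Q\,\sigma^2(b-a)^2}{n\,t^{2j+1}}.\tag{5.6}$$

*In particular,* (1.1) *holds with these constants whenever $0<\lambda\le(b-a)^{2m}$.*

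*If $n\to\infty$ with $f$, $\sigma$, and $\rho$ fixed, and $\lambda_n$ lies between two fixed positive multiples of $n^{-2m/(2k+1)}$, then*

$$E\,|f-S_{n,\lambda_n,m}(\mathbf y)|_j^2=O\big(n^{-2(k-j)/(2k+1)}\big).\tag{5.7}$$

*Proof.* Since $S$ is linear and the errors have mean zero,

$$E\,|f-S\mathbf y|_j^2=|f-S\mathbf f_\Delta|_j^2+\int_a^bE\,\big|(S\boldsymbol\varepsilon)^{(j)}(x)\big|^2\,dx .$$

Estimate the first term by (4.6) and the integrand by Proposition 5.2. As $h=(b-a)/n$, the result is (5.6).

We always have $t^{2m}\le\lambda+h^{2m}$, and $t\ge\lambda^{1/2m}$ when $\lambda\le(b-a)^{2m}$. So (5.6) implies (1.1) in the stated range.

For the last assertion, $t$ lies between two fixed positive multiples of $n^{-1/(2k+1)}$. Both terms on the right of (5.6) are then $O(n^{-2(k-j)/(2k+1)})$. ∎

*Remark.* No upper bound on $\lambda$ is printed in the statement of [8, Theorem 5.8], but (1.1) is false without one. Take $m=k=1$, $j=0$, $f=0$, and $\sigma>0$, and fix $n$. Let $s=S\boldsymbol\varepsilon$ and $\bar\varepsilon=n^{-1}\sum\varepsilon_i$. Adding a constant to $s$ cannot decrease (2.2), so the values $s(x_i)$ have mean $\bar\varepsilon$, and $s-\bar\varepsilon$ has a zero. Lemma 2.5 and comparison with $u=0$ in (2.2) give

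$$|s-\bar\varepsilon|_0^2\le(b-a)^2|s|_1^2\le(b-a)^2\|\boldsymbol\varepsilon\|_\Delta^2/\lambda .$$

As $\lambda\to\infty$, the left side of (1.1) therefore tends to $(b-a)\sigma^2/n$, while the right side tends to zero. Estimate (5.6) is the form of the bound that remains valid for large $\lambda$.
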